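\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sr}{S_{\mathrm{r}}}
\newcommand{\Sn}{S_{\mathrm{n}}}
\newcommand{\nn}{\nonumber\\}

\begin{document}
\title{Timely Memory Access When Write Notifications Are Lost or Absent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reader pays a cost $c$ each time it copies a status update from shared memory, and it minimizes the long-run average of this cost plus the age at its client. Writes form a Bernoulli process and reads are error-free. Ramani, Seskar and Yates found the optimal threshold when every write is announced to the reader, and left open the structure of the optimal policy when none is. We determine this structure when each write is announced independently with any probability less than one, including zero. An optimal policy compares the client's age with a threshold that rises with time after a notification and falls with time after a read. All thresholds are non-decreasing in $c$, and the problem is Whittle indexable. For fixed write and notification probabilities and $c\to\infty$, we give closed forms for the principal threshold and the optimal cost. Their errors, before the threshold is rounded, are exponentially small in $\sqrt c$.
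\end{abstract}

\section{Introduction}
We study a status updating system in which a Writer places time-stamped updates in shared memory and a Reader copies them to a client. Each read costs $c$, and the Reader weighs this cost against the Age of Information (AoI) \cite{kaul} at the client.

Ramani, Seskar and Yates \cite{rsy} solved this problem for a Reader that is notified of every write. When a write occurs in each slot with probability $p$, their main theorem says that a fresh update should be read once the client's age reaches
\begin{equation}
Y_0^*=\Bigl\lceil \sqrt{2c+d_p^2}-d_p\Bigr\rceil,\qquad d_p=\frac1p-\frac12 .
\label{eq:rsy}
\end{equation}
They left open the structure of the optimal policy for a Reader that is not told when the memory changes.

We answer this question within a model that joins the two cases. Each write is announced to the Reader with probability $\theta$, so that $\theta=1$ is the model of \cite{rsy} and $\theta=0$ is their open problem. When $\theta<1$, a read may return the update that the client already holds. A larger client age then makes both idling and reading more expensive, and monotonicity of the value function no longer yields a threshold.

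\subsection{Related Work}
When arrivals are observed, the problem is well understood. The quadratic equation behind \eqref{eq:rsy} also gives the Whittle index for Bernoulli arrivals, which Hsu \cite{hsu} derived without a buffer and the authors of \cite{jiang,sun} extended to a one-packet buffer. General age penalties and unreliable channels are treated in \cite{tang} and, for the bufferless model, in \cite{nino26}. A continuous-time problem with transmission costs is studied in \cite{saurav}. In all of these works the decision maker knows whether a fresher update is available.

The closest work with hidden arrivals is that of Gong et al.\ \cite{gong} and Shao et al.\ \cite{shao}. The former formulates multiuser AoI scheduling as a partially observable decision problem and gives a finite-horizon dynamic program and a myopic policy. Our case $\theta=0$ is the single-user subproblem of that model with a reliable channel. The latter analyzes a greedy policy for a different objective, the age of the sampled update. It describes the belief by two integers, as we do. It also points out that the age chain is not totally positive of order two, so that the usual sufficient conditions for a monotone policy fail. Neither paper proves threshold optimality or indexability, and we know of no later proof for this model.

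Indexability in the sense of Whittle \cite{whittle} has been shown for other partially observed arms, including two-state channels \cite{liuzhao} and certain queues \cite{chadaga}. Lossy change notifications appear in web crawling \cite{busa}. There a copy is either fresh or stale, so every crawl restarts the problem. Here the age of the returned update carries over to later decisions.

Several of our tools are classical. We obtain concavity from an infimum of affine costs, as in \cite{smallwood}. We reduce part of the problem to the monotone case of optimal stopping \cite{chow}, and we derive indexability from the sign of the marginal work \cite{nino01}. The passage to average cost follows \cite{blackwell,sennott}. Inspection intervals that shrink while nothing is found also arise in the checking problem of \cite{barlow}.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:model} formulates the problem, with Bernoulli writes, error-free reads and a linear age cost, as a Markov Decision Process (MDP) on the Reader's information. Section~\ref{sec:opt} contains three theorems.

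Theorem~\ref{thm:structure} shows that an average-cost optimal policy is described by two monotone sequences of thresholds that meet at a common value. Theorem~\ref{thm:index} shows that the thresholds are non-decreasing in $c$ and that the problem is indexable. Both hold for all $0<p<1$, $0\le\theta<1$ and $c>0$. Theorem~\ref{thm:closed} is asymptotic, with $p$ and $\theta$ fixed and $c\to\infty$. It extends \eqref{eq:rsy} to $\theta>0$ and gives a different formula at $\theta=0$.

Section~\ref{sec:num} solves a small instance exactly, and Section~\ref{sec:exist} justifies the passage from discounted to average cost.

\section{System Model}\label{sec:model}
Time is divided into slots $t=0,1,2,\ldots$. At the start of slot $t$, the update in the memory has age $x(t)$ and the update at the client has age $y(t)\ge x(t)$. Apart from the notifications, the model is that of \cite{rsy}.

\subsection{Writing and announcing source updates}
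At the end of slot $t$ a fresh update is written with probability $p\in(0,1)$, in which case $x(t+1)=0$. Otherwise $x(t+1)=x(t)+1$. Each write is announced with probability $\theta\in[0,1)$, and its notification arrives in slot $t+1$ before the Reader acts. All these random choices are independent. We set
\begin{equation}
\nu=p\theta,\qquad r=\frac{p-\nu}{1-\nu},\qquad q=1-r .
\end{equation}
Thus $\nu$ is the probability of a notification, and $r\in(0,1)$ is the probability of a write given that no notification arrives. Note that $(1-\nu)q=1-p$.

\subsection{Reading source updates}
In slot $t$ the Reader either idles, $a(t)=0$, or reads, $a(t)=1$. Idling gives $y(t+1)=y(t)+1$. A read costs $c>0$, reveals $x(t)$ through the time stamp, and gives $y(t+1)=x(t)+1$. A policy may randomize and may use all past notifications, actions and time stamps.

\subsection{Markov Decision Process Formulation}
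Suppose that the Reader last knew the memory age exactly $h$ slots ago, and that the update stored at that time now has age $z$. Let $K$ be geometric, with $\Prob[K=i]=rq^i$ for $i\ge0$. Given the Reader's observations, $x(t)$ is distributed as
\begin{equation}
X_{z,h}=\begin{cases}K,&K<h,\\ z,&K\ge h.\end{cases}
\label{eq:belief}
\end{equation}
The problem is therefore equivalent to the following MDP.
\begin{itemize}
\item States: A state is an integer triple $s=(y,z,h)$ with $0\le h\le z\le y$, where $y$ is the client's age. We write $s^{j}=(y+j,z+j,h+j)$.
\item Actions: The Reader chooses $a\in\{0,1\}$.
\item Transitions: Idling leads to $(y+1,0,0)$ with probability $\nu$ and to $s^{1}$ otherwise. A read draws $X$ from the law of $X_{z,h}$, and the system then moves as if idling in $(X,X,0)$.
\item Cost: The cost of a slot is $y+ca$.
\end{itemize}
The Reader's latest exact knowledge comes from either a read or a notification. Accordingly, the states that occur form the set $S=\Sr\cup\Sn$, where
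\begin{align*}
\Sr&=\{(y,y,h):1\le h\le y\},\\
\Sn&=\{(y,h,h):0\le h\le y,\ y\ge1\}.
\end{align*}
This set is closed under transitions. The other triples are used only in the analysis, and for $\theta=0$ only $\Sr$ is relevant. The average cost of a policy $\pi$ from $s\in S$ is
\begin{equation}
g_\pi(s)=\limsup_{T\to\infty}\frac1T\,\E_\pi\Bigl[\sum_{t=0}^{T-1}\bigl(y(t)+ca(t)\bigr)\Bigr].
\end{equation}
A policy is average-cost optimal if it minimizes $g_\pi(s)$ for every $s\in S$.

\begin{definition}\label{def:stair}
A \emph{staircase policy} is given by positive integers
\begin{equation}
Y_0\le Y_1\le Y_2\le\cdots\le L\le\cdots\le Z_2\le Z_1,
\label{eq:stair}
\end{equation}
with $Y_h>h$ for $h<L$ and $Y_h=Z_h=L$ for $h\ge L$. It reads in $(y,h,h)\in\Sn$ if and only if $y\ge Y_h$, and in $(y,y,h)\in\Sr$ if and only if $y\ge Z_h$.
\end{definition}
The two rules agree on the shared states $(h,h,h)$, where both read exactly when $h\ge L$. Under a staircase policy the next read is never more than $L$ slots away.

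\section{Characterization of Cost Optimality}\label{sec:opt}
\subsection{Discounted Cost}
Fix $\al\in(0,1)$ and let $V(s)$ be the minimum expected $\al$-discounted cost. Comparison with the policy that never reads shows that $V$ grows at most linearly in $y$. Costs are non-negative and the action set is finite, so $V$ satisfies Bellman's equation and any stationary policy that attains its minimum is optimal \cite[Chap.~III]{ross}.

Put $U(s)=V(s)-y$ and $\beta=\al(1-\nu)$. Bellman's equation becomes $U(s)=\min\{I(s),R(s)\}$, where the values of idling and of reading are
\begin{align}
I(s)&=\ell(y)+\beta U(s^{1}),\label{eq:I}\\
R(s)&=c+\E f(X_{z,h}),\label{eq:R}
\end{align}
with
\begin{align}
\ell(y)&=\al\,[\,y+1+\nu U(y+1,0,0)\,],\\
f(x)&=I(x,x,0).
\end{align}
Here $f(x)$ is the future cost after a read that returns age $x$. We also define
\begin{align}
w(x)&=(1-\beta)c+f(x)-\beta[rf(0)+qf(x+1)],\\
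G(s)&=\ell(y)-\E w(X_{z,h}).
\label{eq:G}
\end{align}
In distribution, $X_{z+1,h+1}$ equals $0$ with probability $r$ and $X_{z,h}+1$ with probability $q$. Hence
\begin{equation}
G(s)=\ell(y)+\beta R(s^1)-R(s),
\label{eq:Galt}
\end{equation}
so $G$ measures the loss from postponing a read by one slot.

Let $A(s)=I(s)-R(s)$ be the advantage of reading, and let $\pi_\al$ be the optimal policy that reads if and only if $A(s)\ge0$. From \eqref{eq:I} and \eqref{eq:Galt},
\begin{equation}
A(s)=G(s)+\beta\min\{A(s^1),0\}.
\label{eq:Arec}
\end{equation}
Since $\beta^kA(s^k)\to0$, iterating this gives
\begin{equation}
A(s)=\inf_{k\ge1}\sum_{j=0}^{k-1}\beta^jG(s^j).
\label{eq:A}
\end{equation}
We write $\Delta\phi(y)=\phi(y+1)-\phi(y)$. Proofs that are not given in the text are in the Appendix.

\begin{proposition}[Concavity]\label{prop:concave}
The functions $f$ and $\ell$ are concave and non-decreasing, and $w$ is non-decreasing. For $0\le i\le y$,
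\begin{equation}
0\le \ell(y)-\ell(i)-\al(y-i)\le(1-\beta)c .
\label{eq:ell}
\end{equation}
\end{proposition}

The states in $\Sr$ are the difficult ones. We abbreviate $G(y,h)=G(y,y,h)$. Since $X_{y,h+1}\le X_{y,h}$ for $h<y$, Proposition~\ref{prop:concave} and \eqref{eq:G} give
\begin{align}
G(y,h+1)&\ge G(y,h),\qquad h<y,\label{eq:Gh}\\
G(y+1,h)-G(y,h)&=\Delta\ell(y)-q^h\Delta w(y).\label{eq:Gy}
\end{align}
The two terms on the right of \eqref{eq:Gy} compete. We will show that the first dominates whenever $G(y,h)\ge0$. For $x,k\ge0$, define
\begin{equation}
\rho(x,k)=c+\sum_{j=0}^{k-1}\beta^jG(x+j,j).
\label{eq:rho}
\end{equation}
Since $A(x,x,0)=-c$, \eqref{eq:A} shows that $\rho\ge0$ and $\inf_{k\ge1}\rho(x,k)=0$. We also set
\begin{equation}
B(k)=r\sum_{j=1}^{k-1}\beta^j,\qquad M=\Bigl\lceil\frac{c}{\al r}\Bigr\rceil .
\end{equation}

\begin{proposition}\label{prop:identity}
For $x\ge0$ and $k\ge1$,
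\begin{align}
w(x)+\rho(x,k)&=\ell(x)+(1-\beta)c\nn
&\quad+\beta q\,\rho(x+1,k-1)+\beta r\,\rho(0,k-1)\nn
&\quad+r\sum_{j=1}^{k-1}\beta^j[\ell(x+j)-\ell(j-1)].
\label{eq:identity}
\end{align}
Moreover:
\begin{enumerate}
\item[(i)] $G(s)\ge0$ for every $s\in S$ with $y\ge M$.
\item[(ii)] There is a least $k\ge1$ with $\rho(x,k)=0$. We call it $H(x)$. It equals $1$ for $x\ge M-1$.
\item[(iii)] If $H(x)=1$, then $w(x)=\ell(x)+c$. For every $x$,
\begin{equation}
w(x)\ge\ell(x)+(1-\beta)c+\al(x+1)B(H(x)).
\label{eq:wlower}
\end{equation}
\end{enumerate}
\end{proposition}

The next two propositions bound the factors $q^h$ and $\Delta w(y)$ in \eqref{eq:Gy} by means of the same quantity, $1+B(H(y))$.

\begin{proposition}\label{prop:key}
If $1\le h\le y$ and $G(y,h)\ge0$, then
\begin{equation}
q^h\,[1+B(H(y))]\le1 .
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:ell} and \eqref{eq:wlower},
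\begin{equation}
\ell(y)-w(i)\le\al y,\qquad 0\le i\le y.
\label{eq:lw}
\end{equation}
By \eqref{eq:wlower}, we also have $\ell(y)-w(y)\le-\al yB(H(y))$. Averaging these bounds over the law of $X_{y,h}$ gives
\[
0\le G(y,h)\le\al y\,[\,1-q^h-q^hB(H(y))\,].\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:slope}
For every $y\ge0$,
\begin{equation}
\Delta w(y)\le[1+B(H(y))]\,\Delta\ell(y).
\label{eq:slope}
\end{equation}
Consequently, for $1\le h\le y$,
\begin{equation}
G(y,h)\ge0\ \Longrightarrow\ G(y+1,h)\ge0,
\label{eq:cross}
\end{equation}
and for every $x\ge0$,
\begin{gather}
H(x)=\min\{k\ge1:G(x+k,k)\ge0\},\label{eq:H}\\
H(x)-H(x+1)\in\{0,1\}.\label{eq:Hstep}
\end{gather}
\end{proposition}

\begin{proposition}\label{prop:stair}
On $\Sr$, the policy $\pi_\al$ reads if and only if $G(y,h)\ge0$. On $S$, it is a staircase policy with $L=H(0)$ and $qc/(\al r)\le Z_1\le M$.
\end{proposition}

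In particular, $H(x)$ is the number of slots that the Reader waits after reading an update of age $x$, provided that no notification arrives in the meantime.

\subsection{Average Cost Optimality}
Lemma~\ref{lem:limit} in Section~\ref{sec:exist} shows that $\pi_\al$ is the same policy $\pi^*$ for all $\al$ close to $1$, and that $\pi^*$ is average-cost optimal with a constant cost $g$. It also shows that $A(s)$ converges as $\al\to1$. The limit is the advantage of reading in the average-cost Bellman equation.

\begin{theorem}\label{thm:structure}
For all $0<p<1$, $0\le\theta<1$ and $c>0$, the staircase policy $\pi^*$ is average-cost optimal among all policies. Its largest threshold satisfies
\begin{equation}
qc/r\le Z_1\le c/r+1 .
\label{eq:Z1}
\end{equation}
After reading an update of age $x$, and in the absence of notifications, it waits $H(x)$ slots, where $H(0)=L$ and $H(x)-H(x+1)\in\{0,1\}$.
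\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:limit} and Propositions~\ref{prop:slope} and~\ref{prop:stair} with $\al$ close to $1$. Letting $\al\to1$ in the bounds on $Z_1$ gives \eqref{eq:Z1}.
\end{proof}

The case $\theta=0$ settles the question left open in \cite{rsy}. A Reader without notifications should read as soon as $y\ge Z_h$, where $h$ is the time since its last read and $Z_h$ is non-increasing. While its reads keep returning the same update, the gaps between them never grow, and eventually it reads in every slot. After a notification the thresholds move in the opposite direction, because the announced update is itself getting older.

By \eqref{eq:Z1}, finding $\pi^*$ exactly is a finite problem. We next ask how $\pi^*$ depends on the cost of a read.

\begin{theorem}\label{thm:index}
Let $0<p<1$ and $0\le\theta<1$. Under discounted cost and under average cost, $A(s)$ is non-increasing in $c>0$ for every $s\in S$. Hence the set of states in which idling is optimal grows with $c$; that is, the problem is Whittle indexable. All thresholds of $\pi_\al$ and of $\pi^*$ are non-decreasing in $c$.
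\end{theorem}

The proof shows that, under a staircase policy, a Reader that reads earlier than another stays ahead of it on every sample path. This uses the monotonicity of $Z_h$.

Finally we compute the thresholds for large $c$. For $u\in(0,1)$, put $d_u=1/u-1/2$ and $\sigma_u^2=(1-u)/u^2=d_u^2-1/4$. Each occurrence of $\eps$ denotes a possibly different quantity of size $O(e^{-\kappa\sqrt c})$, where $\kappa>0$ and the implied constant depend only on $p$ and $\theta$.

\begin{theorem}\label{thm:closed}
Fix $0<p<1$ and $0\le\theta<1$, and let $c\to\infty$.
\begin{enumerate}
\item[(a)] If $\theta>0$, then with $n=Y_0+1/\nu-1$,
\begin{align}
Y_0&=\Bigl\lceil\sqrt{2c+d_\nu^2}-d_\nu+\eps\Bigr\rceil,\label{eq:Y0}\\
g&=\frac{n+1}{2}+\frac{2c+\sigma_\nu^2}{2n}+\eps.\label{eq:ga}
\end{align}
For each fixed $h\ge0$,
\begin{equation}
Y_h=\Bigl(1+\nu\sum_{j=1}^hq^j\Bigr)\sqrt{2c}+O(1).
\label{eq:Yh}
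\end{equation}
\item[(b)] If $\theta=0$, then with $n=L+1-1/p$,
\begin{align}
L&=\Bigl\lfloor\sqrt{2c+\tfrac12-d_p^2}+d_p+\eps\Bigr\rfloor,\label{eq:L}\\
g&=\frac1p+\frac{n-1}{2}+\frac{2c-\sigma_p^2}{2n}+\eps.\label{eq:gb}
\end{align}
\item[(c)] In both cases, for each fixed $h\ge1$,
\begin{equation}
Z_h=\frac{c}{\sum_{j=0}^{h-1}(1-\nu)^j(q^{j-h}-1)}+O(\sqrt c).
\label{eq:Zh}
\end{equation}
\end{enumerate}
\end{theorem}

The term $\eps$ can be dropped from \eqref{eq:Y0} and \eqref{eq:L} unless the expression being rounded is exponentially close to an integer. Without it, \eqref{eq:Y0} is \eqref{eq:rsy} with $p$ replaced by $p\theta$. The denominator in \eqref{eq:Zh} is strictly increasing in $h$, so the number of distinct thresholds of $\pi^*$ grows without bound as $c\to\infty$.

\section{Numerical Evaluation}\label{sec:num}
Take $p=1/2$, $\theta=0$ and $c=2$. Between consecutive reads, the average-cost Bellman equation is
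\begin{equation}
f(x)=\min_{k\ge1}\Bigl\{\sum_{j=1}^k(x+j-g)+c+\E f(X_{x+k,k})\Bigr\}.
\label{eq:example}
\end{equation}
It is solved by $g=245/72$ and
\begin{gather*}
f(0)=0,\qquad f(1)=\tfrac{287}{108},\qquad f(2)=\tfrac{557}{108},\\
f(x)=2x+\tfrac{43}{36},\qquad x\ge3.
\end{gather*}
Indeed, raising $k$ by one changes the expression in braces by $G(x+k,k)$. On $\Sr$ the only negative values of $G$ are
\begin{align*}
G(1,1)&=-\tfrac{21}{27},& G(2,1)&=-\tfrac{14}{27},\\
G(3,1)&=-\tfrac1{27},& G(2,2)&=-\tfrac4{27}.
\end{align*}
The minimizers are therefore $H(0)=3$, $H(1)=H(2)=2$ and $H(x)=1$ for $x\ge3$, and substitution confirms \eqref{eq:example}. Summing \eqref{eq:example} between two reads that return age $0$ shows that no staircase policy costs less than $g$. By Theorem~\ref{thm:structure}, no other policy does.

The optimal thresholds are $Z_1=4$ and $Z_2=L=3$, with cost $g\approx3.403$. The best periodic Reader pays $3.5$, and the fully notified Reader of \cite{rsy} pays $3$.

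For expensive reads, Theorem~\ref{thm:closed} gives
\begin{equation}
\lim_{c\to\infty}\bigl(g-\sqrt{2c}\bigr)=
\begin{cases}1/2,&\theta>0,\\ 1/p-1/2,&\theta=0.\end{cases}
\end{equation}
In this limit a Reader without notifications pays an extra $1/p-1$, which is the mean age in the memory. Any fixed positive fraction of the notifications removes this penalty.

\section{Stationary Average Cost Optimal Policy}\label{sec:exist}
We now let $\al\to1$. The argument combines Blackwell's use of rational functions \cite{blackwell} with the vanishing discount method \cite{sennott}. We call a read that returns age $0$ a \emph{renewal}, and we call the slots after one renewal, up to and including the next, a \emph{cycle}.

\begin{lemma}\label{lem:limit}
There is a staircase policy $\pi^*$ such that $\pi_\al=\pi^*$ on $S$ for all $\al$ close to $1$. It is average-cost optimal, and its cost $g$ does not depend on the initial state. As $\al\to1$, $(1-\al)f(0)\to g$, and $V(s)-f(0)$ has a finite limit for every $s\in S$.
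\end{lemma}
\begin{proof}
For $\al\ge1/2$, Proposition~\ref{prop:stair} places $\pi_\al$ in the finite set of staircase policies with $Z_1\le m=\lceil2c/r\rceil$. For a policy $\pi$ in this set, let $V_\pi$ and $f_\pi$ be the analogues of $V$ and $f$. After reading age $x\ge m$, the policy reads in every slot until a renewal, so
\[
f_\pi(x)=\sum_{j\ge1}\al^j(1-p)^{j-1}[x+j+c+pf_\pi(0)].
\]
Conditioning on the next read, which is at most $L$ slots away, now gives a finite linear system for $f_\pi(0),\dots,f_\pi(m-1)$. Its coefficients are rational in $\al$, and discounting makes it a contraction. Hence each $f_\pi(x)$ and each $V_\pi(s)$ is rational in $\al$.

A minimum of finitely many rational functions coincides with one of them near $1$. Therefore each $A(s)$ is rational near $1$ and has constant sign there. Only finitely many states have $y<m$, and $\pi_\al$ reads in all other states of $S$. Thus $\pi_\al$ is eventually a fixed policy $\pi^*$.

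Under $\pi^*$, reads are at most $L$ slots apart, and each is a renewal with conditional probability at least $r$. The time $\tau$ of the next renewal thus has a geometric tail. Write $C_t=y(t)+ca(t)$. By the renewal-reward theorem, $\pi^*$ has average cost $g=\E[\sum_{t=1}^\tau C_t]/\E\tau$, computed from a renewal in slot $0$. From the same starting point,
\[
(1-\al)f(0)=\frac{\E[\sum_{t=1}^\tau\al^tC_t]}{\E[(1-\al^\tau)/(1-\al)]}\longrightarrow g .
\]
Starting instead from $s\in S$,
\[
V(s)-f(0)=\E\Bigl[\sum_{t=0}^\tau\al^tC_t\Bigr]-\E[1-\al^\tau]f(0),
\]
which tends to $\E[\sum_{t=0}^\tau C_t]-g\,\E\tau$. In particular, $(1-\al)V(s)\to g$.

For a non-negative sequence, the upper limit of the Ces\`aro means is at least that of the Abel means. Every policy $\pi$ therefore has $g_\pi(s)\ge\lim_{\al\to1}(1-\al)V(s)=g$.
\end{proof}

Subtract $f(0)$ from $U$, $I$, $R$ and $f$, and subtract $(1-\beta)f(0)$ from $\ell$ and $w$. This leaves $A$, $G$ and $\rho$ unchanged, and by Lemma~\ref{lem:limit} all these functions converge. We keep the same symbols for the limits. They satisfy the average-cost Bellman equation $U=\min\{I,R\}$ and \eqref{eq:I}, \eqref{eq:R} and \eqref{eq:Galt}, with $\beta=1-\nu$, $f(0)=0$ and
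\begin{equation}
\ell(y)=y+1-g+\nu U(y+1,0,0).
\label{eq:elllimit}
\end{equation}
Equation \eqref{eq:A} also survives in the limit, on $S$ and at the states $(x,x,0)$. Indeed, by \eqref{eq:Arec} its infimum is attained at the first $k\ge1$ for which $\pi^*$ reads in $s^k$. Likewise $\rho(x,H(x))=0$. Finally, $A\ge0$ where $\pi^*$ reads and $A\le0$ where it idles, and the same is true of $G$ on $\Sr$.

\section{Conclusion}
For Bernoulli writes, error-free reads and a linear age cost, threshold optimality survives the loss of some or all write notifications. The thresholds rise after a notification, fall after a read, and are non-decreasing in the cost of a read. These conclusions hold for every $c>0$. The closed forms hold as $c\to\infty$; for a given $c$ we have reduced the problem to a finite one, but we do not have a formula. Reads that can fail, and write processes with memory, remain to be studied.

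\appendix

\section*{Proof of Proposition~\ref{prop:concave}}
\begin{proof}
Start from a state $(y,x,0)$. Record the outcome of each read either as ``the update stored in slot $0$'' or by the slot of the later write that produced it. Every policy is a rule based on these records, the notifications and its own past actions. For a fixed rule, the law of this history does not depend on $(y,x)$.

Given the history, $y(t)$ equals $y+t$, or $x+t$, or a number that depends on neither. The cost that the rule incurs in slots $t\ge1$, together with any read cost in slot $0$, is thus affine in $(y,x)$ with non-negative coefficients. Taking the infimum over all rules shows that $U(y,0,0)$ is concave and non-decreasing in $y$. Setting $y=x$ and taking the infimum over rules that idle in slot $0$ shows the same for $f(x)$.

Hence $\ell$ is concave and non-decreasing, and
\[
\Delta w(x)=\Delta f(x)-\beta q\,\Delta f(x+1)\ge0.
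\]
Also, $f(0)=U(0,0,0)\le U(y,0,0)\le c+f(0)$. Since $\al\nu\le1-\beta$, this proves \eqref{eq:ell}.
\end{proof}

We record one more consequence for later use. Let $D$ be the first slot in which a read returns an update newer than the one stored in slot $0$. In the representation of $f$ above, a rule has slope $\E\sum_{t=1}^D\al^t$. Writing $\E_x$ for expectation under $\pi_\al$ from $(x,x,0)$, and using the optimal rules for $x$ and for $x+1$, we obtain
\begin{equation}
\E_{x+1}\sum_{t=1}^D\al^t\le\Delta f(x)\le\E_x\sum_{t=1}^D\al^t .
\label{eq:D}
\end{equation}

\section*{Proof of Proposition~\ref{prop:identity}}
\begin{proof}
For $1\le j\le y$, the law of $X_{y,j}$ is the mixture of the laws of $X_{y,j-1}$ and $X_{j-1,j-1}$ with weights $q$ and $r$. Therefore
\begin{align*}
G(y,j)&=qG(y,j-1)+rG(j-1,j-1)\\
&\quad+r[\ell(y)-\ell(j-1)].
\end{align*}
Put $y=x+j$, multiply by $\beta^j$ and sum over $1\le j\le k-1$. The first two terms on the right sum to
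\[
\beta q[\rho(x+1,k-1)-c]+\beta r[\rho(0,k-1)-c].
\]
The left side sums to $\rho(x,k)-c-G(x,0)$, where $G(x,0)=\ell(x)-w(x)$. This proves \eqref{eq:identity}.

At $k=1$ the identity reads $w(x)+\rho(x,1)=\ell(x)+c$, so $w\le\ell+c$. Every state in $S$ has $\Prob[X_{z,h}=0]\ge r$. By \eqref{eq:ell},
\[
G(s)\ge\al\,\E[y-X_{z,h}]-c\ge\al ry-c,
\]
which gives (i). Next,
\begin{equation}
\rho(x,k+1)-\rho(x,k)=\beta^kG(x+k,k).
\label{eq:rhostep}
\end{equation}
By (i), this is non-negative when $k\ge1$ and $x+k\ge M$. Hence $\inf_{k\ge1}\rho(x,k)=0$ is attained, and it is attained at $k=1$ if $x\ge M-1$. This gives (ii).

The first claim in (iii) is the identity at $k=1$. For the second, take $k=H(x)$ in \eqref{eq:identity}, and use $\rho\ge0$ and $\ell(x+j)-\ell(j-1)\ge\al(x+1)$.
\end{proof}

\section*{Proof of Proposition~\ref{prop:slope}}
\begin{proof}
We prove \eqref{eq:slope} by downward induction on $y$. For $y\ge M-1$, Proposition~\ref{prop:identity} gives $\Delta w(y)=\Delta\ell(y)$, so \eqref{eq:slope} holds. Now fix $y\ge0$ and assume \eqref{eq:slope} at every $y'>y$.

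By \eqref{eq:Gy} and Proposition~\ref{prop:key}, the implication \eqref{eq:cross} holds at every $y'>y$. Let $x\ge y$ and $k\ge1$. If $G(x+k,k)\ge0$, then \eqref{eq:cross} gives $G(x+k+1,k)\ge0$. If $G(x+k+1,k)\ge0$, then \eqref{eq:Gh} gives $G(x+k+1,k+1)\ge0$.

Together, these two implications show that the increments \eqref{eq:rhostep}, for $k\ge1$, stay non-negative once they become so. This proves \eqref{eq:H} for $x\ge y$. The first implication then gives $H(x+1)\le H(x)$, and the second gives $H(x)\le H(x+1)+1$. Thus \eqref{eq:Hstep} holds for $x\ge y$.

Let $k=H(y)$. If $k=1$, then $H(y+1)=1$ and $\Delta w(y)=\Delta\ell(y)$. Suppose that $k\ge2$. Since $\ell$ is concave, it suffices to show that
\begin{equation}
\Delta w(y)\le\Delta\ell(y)+r\sum_{j=1}^{k-1}\beta^j\Delta\ell(y+j).
\label{eq:target}
\end{equation}
Subtracting \eqref{eq:identity} at $(y,k)$ from \eqref{eq:identity} at $(y+1,k)$, and using $\rho(y,k)=0\le\rho(y+1,k)$, we see that \eqref{eq:target} holds whenever
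\begin{equation}
\rho(y+2,k-1)\le\rho(y+1,k-1).
\label{eq:suff}
\end{equation}
By \eqref{eq:Hstep}, there are three cases.

\medskip\noindent
(\emph{Case 1}: $H(y+2)=k-1$.) The left side of \eqref{eq:suff} is zero, so \eqref{eq:suff} holds.

\medskip\noindent
(\emph{Case 2}: $H(y+2)=k$.) Here $H(y+1)=k$ as well. By \eqref{eq:rhostep} and \eqref{eq:Gy},
\begin{align*}
&\rho(y+1,k-1)-\rho(y+2,k-1)\\
&\quad=\beta^{k-1}[G(y+k+1,k-1)-G(y+k,k-1)]\\
&\quad=\beta^{k-1}[\Delta\ell(y+k)-q^{k-1}\Delta w(y+k)].
\end{align*}
We have $H(y+k)\le k$, so the induction hypothesis gives $\Delta w(y+k)\le[1+B(k)]\Delta\ell(y+k)$. Moreover,
\[
1+B(k)\le1+r(k-1)\le(1+r)^{k-1}\le q^{-(k-1)}.
\]
The difference above is therefore non-negative, and \eqref{eq:suff} holds.

\medskip\noindent
(\emph{Case 3}: $H(y+2)=k-2$.) Here $k\ge3$ and $H(y+1)=k-1$, so that
\[
\rho(y,k)=\rho(y+1,k-1)=\rho(y+2,k-2)=0.
\]
This time subtract \eqref{eq:identity} at $(y,k)$ from \eqref{eq:identity} at $(y+1,k-1)$. By \eqref{eq:rhostep},
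\begin{multline*}
\rho(0,k-1)-\rho(0,k-2)\\=\beta^{k-2}[\ell(k-2)-\E w(X_{k-2,k-2})].
\end{multline*}
The terms in $\ell(k-2)$ cancel, and we are left with
\begin{align*}
\Delta w(y)&=\Delta\ell(y)+r\sum_{j=1}^{k-2}\beta^j\Delta\ell(y+j)\\
&\quad+r\beta^{k-1}[\E w(X_{k-2,k-2})-\ell(y+k-1)].
\end{align*}
Equation \eqref{eq:H} at $x=y+2$ gives $G(y+k,k-2)\ge0$. Since $w$ is non-decreasing,
\[
\E w(X_{k-2,k-2})\le\E w(X_{y+k,k-2})\le\ell(y+k).
\]
The last bracket in the expression for $\Delta w(y)$ is thus at most $\Delta\ell(y+k-1)$, which proves \eqref{eq:target}.

\medskip
This completes the induction. The argument at its start, applied with $y=0$, now gives \eqref{eq:cross}--\eqref{eq:Hstep} in full.
\end{proof}

\section*{Proof of Proposition~\ref{prop:stair}}
\begin{proof}
Let $s\in\Sr$. If $G(s)<0$, then $A(s)<0$ by \eqref{eq:A}. If $G(s)\ge0$, then \eqref{eq:cross} and \eqref{eq:Gh} give $G(s^j)\ge0$ for all $j$, so $A(s)\ge0$. This proves the first claim. It also shows that the set of pairs $(y,h)$ at which $\pi_\al$ reads in $\Sr$ is closed under increasing $y$ and under increasing $h$ up to $y$.

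Let $L=H(0)$. By \eqref{eq:H}, $\pi_\al$ reads in $(y,y,y)$ if and only if $y\ge L$. By the closure properties, it idles in $(y,y,h)$ when $y<L$ and reads there when $h\ge L$. For $1\le h<L$, let $Z_h$ be the least $y\ge h$ with $G(y,h)\ge0$. Then
\[
L\le Z_{L-1}\le\cdots\le Z_1\le M,
\]
where the last bound is Proposition~\ref{prop:identity}(i). For $h\ge L$ we set $Z_h=L$.

On $\Sn$, we have $X_{h,h}=\min\{K,h\}$, and \eqref{eq:A} becomes
\[
A(y,h,h)=\inf_{k\ge1}\sum_{j=0}^{k-1}\beta^j\bigl[\ell(y+j)-\E w(\min\{K,h+j\})\bigr].
\]
This is non-decreasing in $y$ and non-increasing in $h$. For $y\ge L$ it is therefore at least $A(y,y,y)\ge0$. For $0\le h<L$, let $Y_h$ be the least $y\ge h$ with $A(y,h,h)\ge0$. Since $A(h,h,h)<0$, we have $h<Y_h\le L$. Monotonicity in $h$ gives $Y_0\le\cdots\le Y_{L-1}$. Setting $Y_h=L$ for $h\ge L$ shows that $\pi_\al$ is a staircase policy.

Finally, let $y=Z_1$. Then $G(y,1)\ge0$ and $G(y+1,1)\ge0$, so $H(y)=1$ and $w(y)=\ell(y)+c$. By \eqref{eq:lw},
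\[
0\le G(y,1)=r[\ell(y)-w(0)]-qc\le\al ry-qc .\qedhere
\]
\end{proof}

\section*{Proof of Theorem~\ref{thm:index}}
\begin{proof}
Fix a staircase policy $\pi$ and a realization of $x(0)$, the writes and the notifications. If the Reader reads in slot $t$ and then follows $\pi$, the slot of its next read depends only on $t$ and this realization. Call it $\Gamma(t)$. We claim that $\Gamma(t)\le\Gamma(t+1)$.

Let Reader~1 read in slot $t$ and Reader~2 in slot $t+1$, and put $u=\Gamma(t+1)$. Suppose that Reader~1 does not read again before slot $u$. Since $x(t+1)\le x(t)+1$, the client ages in slot $u$ satisfy $y_1\ge y_2$.

Suppose first that a notification arrived in one of the slots $t+1,\dots,u$, the latest being in slot $u-h$. The two states are then $(y_1,h,h)$ and $(y_2,h,h)$. This includes the case $u-h=t+1$, in which $y_2=h$. Reader~2 reads, so $y_1\ge y_2\ge Y_h$.

If no such notification arrived, the states are $(y_1,y_1,h+1)$ and $(y_2,y_2,h)$ with $h=u-t-1\ge1$. Then $y_1\ge y_2\ge Z_h\ge Z_{h+1}$. In both cases Reader~1 reads in slot $u$, which proves the claim.

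For $s\in S$, let $N_a$ be the expected discounted number of reads when the first action in $s$ is $a$ and $\pi$ is followed afterwards. With $a=1$ the reads occur in slots $0,\Gamma(0),\Gamma^2(0),\ldots$. With $a=0$ they occur in slots $t_0,\Gamma(t_0),\Gamma^2(t_0),\ldots$ for some $t_0\ge1$. The claim gives $\Gamma^i(0)\le\Gamma^i(t_0)$ for all $i$, so $N_1\ge N_0$.

Now fix $\al$ and let $c$ range over a bounded interval $(0,\bar c\,]$. By Proposition~\ref{prop:stair}, one of finitely many staircase policies is optimal at each such $c$. The cost of a fixed policy is affine in $c$, so the values of $c$ at which it is optimal from every state of $S$ form a relatively closed interval. On that interval $A(s)$ is affine in $c$ with slope $N_0-N_1\le0$. Finitely many such intervals cover $(0,\bar c\,]$, so $A(s)$ is non-increasing in $c$.

The set of states in which $\pi_\al$ reads therefore shrinks as $c$ grows. By Definition~\ref{def:stair}, none of its thresholds decreases. To obtain the average-cost statements, compare any two values of $c$ and let $\al\to1$ in Lemma~\ref{lem:limit}.
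\end{proof}

\section*{Proof of Theorem~\ref{thm:closed}}
\begin{proof}
All functions in this proof are the limits defined in Section~\ref{sec:exist}, and $\beta=1-\nu$. By \eqref{eq:Z1}, all thresholds are $O(c)$. A polynomial in $c$ times $\eps$ is again an $\eps$.

A gap of $k$ slots between reads costs at least $c+k(k+1)/2\ge k\sqrt{2c}$. Reading every $k$ slots has average cost $1/p+(k-1)/2+c/k$. Taking $k=\lceil\sqrt{2c}\rceil$ in the latter, we find
\begin{equation}
\sqrt{2c}\le g\le\sqrt{2c}+1/p .
\label{eq:grough}
\end{equation}
By \eqref{eq:Galt}, the equation $\rho(x,H(x))=0$ telescopes to
\begin{equation}
f(x)=\sum_{j=0}^{k-1}\beta^j\ell(x+j)+\beta^k[c+\E f(X_{x+k,k})],
\label{eq:fH}
\end{equation}
where $k=H(x)$. Also, $U(y+1,0,0)=c$ when $y+1\ge Y_0$. Hence \eqref{eq:elllimit} gives
\begin{equation}
\ell(y)=y+1-g+\nu c
\label{eq:elllin}
\end{equation}
for $y\ge Y_0-1$, and for all $y$ if $\theta=0$.

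\medskip\noindent
(\emph{Part (a)}): Let $F_h=\E f(\min\{K,h\})$, which is non-decreasing in $h$. For $y\ge\max\{h,Y_0-1\}$, equations \eqref{eq:Galt}, \eqref{eq:A} and \eqref{eq:elllin} give
\begin{align*}
A(y,h,h)=\inf_{k\ge1}\Bigl\{&\sum_{j=0}^{k-1}\beta^j(y+j+1-g-\nu F_h)\\
&+\beta^k(F_{h+k}-F_h)\Bigr\}.
\end{align*}
Let $h<L$. At $y=Y_h$ the left side is non-negative, and letting $k\to\infty$ gives $(Y_h-g-\nu F_h)/\nu+1/\nu^2\ge0$. At $y=Y_h-1$ it is non-positive, which forces the term $j=0$ to be non-positive. Thus
\begin{equation}
g+\nu F_h-1/\nu\le Y_h\le g+\nu F_h .
\label{eq:Ybounds}
\end{equation}
Since $F_0=0$, we get $Y_0=\sqrt{2c}+O(1)$. In particular, $L\to\infty$.

Starting from $(0,0,0)$, the time $D$ is at most the first slot $t\ge Y_0$ with a notification. Starting from $(x+1,x+1,0)$, no read occurs before slot $Y_0-x-1$. By \eqref{eq:D} and concavity,
\begin{equation}
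Y_0-x-1\le\Delta f(x)\le Y_0+1/\nu .
\label{eq:fa}
\end{equation}
So $f(i)=i\sqrt{2c}+O(1)$ for each fixed $i$. Since $\E\min\{K,h\}=\sum_{j=1}^hq^j$, \eqref{eq:Ybounds} now yields \eqref{eq:Yh}.

Consider the policy that reads only when a notification arrives and $y\ge Y$. Its cycle length $N$ has mean $n=Y+1/\nu-1$ and variance $\sigma_\nu^2$, and a cycle costs $c+N(N+1)/2$. Its average cost is therefore
\[
g_\nu(Y)=\frac{n+1}2+\frac{2c+\sigma_\nu^2}{2n},
\]
which is the expression in \cite[Lemma~1]{rsy} with $\nu$ in place of $p$.

Run this policy with $Y=Y_0$ alongside $\pi^*$, from a renewal in slot $0$. If a notification arrives in one of the slots $Y_0,\dots,Y_1-1$, the two cycles coincide. By \eqref{eq:Yh}, this fails with probability $(1-\nu)^{Y_1-Y_0}=\eps$.

The cycle length $\tau$ of $\pi^*$ satisfies $\Prob[\tau>iL]\le q^i$, and its cycle cost is at most $\tau(\tau+c)$. The lengths and costs of both cycles thus have second moments bounded by a polynomial in $c$. By the Cauchy--Schwarz inequality, the mean lengths and the mean costs differ by $\eps$. Hence $g=g_\nu(Y_0)+\eps$, which is \eqref{eq:ga}.

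Optimality gives $g\le g_\nu(Y_0\pm1)$, while
\[
g_\nu(Y+1)-g_\nu(Y)=\frac{(Y+d_\nu)^2-2c-d_\nu^2}{2n(n+1)}.
\]
Applying this at $Y=Y_0$ and at $Y=Y_0-1$, we obtain
\[
Y_0-1-|\eps|\le\sqrt{2c+d_\nu^2}-d_\nu\le Y_0+|\eps|,
\]
which proves \eqref{eq:Y0}.

\medskip\noindent
(\emph{Part (b)}): Now $\beta=1$ and $r=p$. Reads are at most $L$ slots apart, so $g\ge c/L$, and \eqref{eq:grough} gives $L=\Omega(\sqrt c)$. For the same reason, \eqref{eq:D} gives
\begin{equation}
0\le\Delta f(x)\le L+1/p .
\label{eq:fb}
\end{equation}
Uniformly for $L/2\le h\le y\le2L$, it follows that
\[
\E f(X_{y,h})-\E f(K)=q^h[f(y)-\E f(h+K)]=\eps .
\]
By \eqref{eq:Galt}, $G(y,h)=y+1-g+\eps$ uniformly for $L/2\le h\le y<2L$. Since $G(L,L)\ge0\ge G(L-1,L-1)$,
\begin{equation}
L-|\eps|\le g\le L+1+|\eps| .
\label{eq:gL}
\end{equation}

Let $x\le L/2$. By Theorem~\ref{thm:structure}, $L-x\le H(x)\le L$, so \eqref{eq:fH} becomes
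\[
f(x)=\sum_{i=x+1}^{x+H(x)}(i-g)+c+\E f(K)+\eps .
\]
For a term with $i>L$, the Reader idles in the state with $y=i-1$ and $h=i-1-x\ge L/2$. Hence $G(i-1,i-1-x)\le0$, and $i-g\le|\eps|$. By \eqref{eq:gL}, also $i-g\ge-|\eps|$. These terms can therefore be absorbed into $\eps$, and uniformly in $x\le L/2$,
\begin{align*}
f(x)&=\frac{L(L+1)-x(x+1)}2-g(L-x)\\
&\quad+c+\E f(K)+\eps .
\end{align*}
Put $x=K$ and take expectations. By \eqref{eq:fb}, the event $K>L/2$ contributes only $\eps$ to either side. Since $K$ has mean $1/p-1$ and variance $\sigma_p^2$, we obtain, with $n=L-\E K$,
\[
gn=c+\frac{n(n+1)-\sigma_p^2}{2}+n\,\E K+\eps ,
\]
which is \eqref{eq:gb}. Substituting \eqref{eq:gb} in \eqref{eq:gL} gives
\[
n(n-1)-|\eps|\le2c-\sigma_p^2\le n(n+1)+|\eps| .
\]
Add $1/4$ and take square roots. Since $n-1/2=L-d_p$ and $\sigma_p^2=d_p^2-1/4$, this proves \eqref{eq:L}.

\medskip\noindent
(\emph{Part (c)}): In both cases $0\le\Delta f(x)=O(\sqrt c)$ uniformly in $x$, by \eqref{eq:fa} or by \eqref{eq:fb} and \eqref{eq:gL}. Fix $h$ and let $x=Z_h-h$. For large $c$ we have $h+1<L$, so $x\ge1$.

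The Reader reads in $(Z_h,Z_h,h)$ and idles in $(Z_h-1,Z_h-1,h)$. By the staircase structure, $H(x)\le h<H(x-1)$. Theorem~\ref{thm:structure} then gives $H(x)=h$ and $H(x-1)=h+1$. For large $c$, formula \eqref{eq:elllin} applies at every $y\ge x-1$: when $\theta>0$, \eqref{eq:Yh} gives $x-1\ge Y_1-h-1\ge Y_0$.

Apply \eqref{eq:fH} at $x$ and at $x-1$. Both $f(x)$ and $f(x-1)$ equal $f(Z_h)+O(\sqrt c)$, and $g$ and $f(0),\dots,f(h)$ are $O(\sqrt c)$. Since $\nu\sum_{j<k}\beta^j+\beta^k=1$, we obtain, for $k=h$ and $k=h+1$,
\[
[1-(\beta q)^k]f(Z_h)=c+Z_h\sum_{j=0}^{k-1}\beta^j+O(\sqrt c).
\]
Recall that $\beta q=1-p$. Subtracting the two equations gives $pf(Z_h)=q^{-h}Z_h+O(\sqrt c)$. Insert this in the equation for $k=h$, and use $1-(\beta q)^h=p\sum_{j<h}(\beta q)^j$. The result is
\[
Z_h\sum_{j=0}^{h-1}\beta^j(q^{j-h}-1)=c+O(\sqrt c),
\]
which is \eqref{eq:Zh}.
\end{proof}

\end{document}
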